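# Near-Linear Memory Forces Superquadratic Query Complexity in Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a superquadratic query lower bound for memory-constrained first-order convex optimization. Any deterministic algorithm that minimizes 1-Lipschitz convex functions over the $d$-dimensional unit ball to accuracy $2^{-O(\log^2 d)}$ with $\tilde O(d)$ bits of memory must make $\tilde\Omega(d^{31/14})$ queries. The best previous bound was $\tilde\Omega(d^{8/5})$. Our bound remains superquadratic up to $d^{6/5-\delta}$ bits. Such algorithms therefore need polynomially more queries than the ellipsoid method, and spend more time reading subgradients than the fastest cutting-plane methods spend in total. The proof combines the adaptive construction of Blanchard, Zhang and Jaillet with a way of hiding a quadratic form from an exact first-order oracle.

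## 1 Introduction

We study the minimization of a 1-Lipschitz convex function over the unit ball of $\mathbb R^d$, given an oracle that returns the value and a subgradient at any point. For small accuracy $\epsilon$, the optimal number of queries is $\Theta(d\log 1/\epsilon)$ [9]. Cutting-plane methods attain it, but they store a $d\times d$ matrix, and the fastest ones use $\tilde O(d^3)$ arithmetic operations [12, 13]. Gradient descent stores a few vectors but makes $O(1/\epsilon^2)$ queries. Woodworth and Srebro [2] asked what lies between these extremes, and singled out near-linear memory as perhaps the most important case.

Marsden, Sharan, Sidford and Valiant [3] proved that a trade-off exists. Blanchard, Zhang and Jaillet [1] then showed that deterministic algorithms need quadratic memory to reach the optimal query complexity. These bounds and their successors [4, 5] all stay below $d^2$, for a common reason. Each forces the algorithm to find at most $d$ new vectors in the kernel of a random matrix, and each such vector can be found by reading the matrix again, in $d$ queries.

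The value $d^2$ matters beyond these proofs. It is the query complexity of the ellipsoid method. It is also the break-even point for running time: a method with $\tilde O(d)$ memory and $\tilde O(d^2)$ linear-time steps would be as fast as any known cutting-plane method, in a fraction of the space. Earlier lower bounds allow such a method.

**Question.** Can a first-order algorithm with $\tilde O(d)$ bits of memory reach high accuracy in $\tilde O(d^2)$ queries?

We answer negatively for deterministic algorithms. Below, $\tilde O$ and $\tilde\Omega$ hide powers of $\log d$.

**Theorem 1.** *There is a universal constant $C$ such that the following holds for $\epsilon=2^{-C\log^2 d}$ and $d\le M\le d^2$. A deterministic first-order algorithm that uses $M$ bits of memory and minimizes every 1-Lipschitz convex function over the unit ball to accuracy $\epsilon$ makes*
$$\tilde\Omega\left(\min\left\{\frac{d^{23/7}}{M^{15/14}},\ \frac{d^4}{M^{3/2}}\right\}\right)$$
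*queries in the worst case.*

For $M=\tilde O(d)$ the exponent is $31/14>2.21$. For $M=d^{6/5-\delta}$ it is $2+15\delta/14$. If reading a subgradient costs $d$ operations, an algorithm with near-linear memory thus needs $\tilde\Omega(d^{45/14})$ operations, whatever it computes between queries. With quadratic memory, $\tilde O(d^3)$ operations suffice.

| Reference | Algorithms | Queries with $M$ bits | $M=\tilde O(d)$ |
|---|---|---|---|
| [3] | randomized | $d^{8/3}/M^{4/3}$ | $d^{4/3}$ |
| [1] | deterministic | $d^{5/3}/M^{1/3}$ | $d^{4/3}$ |
| [4] | randomized | $d^{4/3}/M^{1/6}$ | $d^{7/6}$ |
| [5] | randomized | $d^2/M^{1/2}$ | $d^{3/2}$ |
| [5] | deterministic | $\min\{d^{8/5},d^{8/3}/M^{2/3}\}$ | $d^{8/5}$ |
| Theorem 1 | deterministic | $\min\{d^{23/7}/M^{15/14},d^4/M^{3/2}\}$ | $d^{31/14}$ |

Theorem 1 improves on all these bounds for $M\le d^{1.57}$. Near quadratic memory, the bound of [5] remains stronger. Our accuracy is quasi-polynomially small, as in [4], while [1, 3, 5] use polynomial accuracy. It lies in the regime emphasized in [2]. We do not settle whether polynomially many queries suffice with near-linear memory, and we do not treat randomized algorithms.

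### 1.1 Literature review

Chen and Peng [4] extended the necessity of quadratic memory to randomized algorithms. Menart, Nikolov and Shamir [5] improved both lines of work, and proved a sharp transition near quadratic memory for deterministic algorithms.

Much larger lower bounds are known for the feasibility problem [6, 7]. They use separation oracles whose answers change over time. These answers need not be subgradients of one convex function, so the bounds do not apply to optimization. On the algorithmic side, recursive cutting-plane methods divide the memory by $p$ at a cost in queries exponential in $p$ [8].

**Comparison with [1] and [5].** From [1] we take the idea of sampling the vectors of a Nemirovski function [10] almost orthogonally to recent queries, and of bounding the information that they leak. Balancing this leakage against the memory gives $d^{3/5}$ vectors in [5]. We reach $d^{5/7}$ vectors by combining adaptivity with a wall function. Wall functions were introduced in [11], and are used in [5] against randomized algorithms.

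Our main change is to remove the barrier $\|Ax\|_\infty$ of [1, 3, 4, 5], whose subgradients give away the matrix. We replace it by a quadratic form hidden under noise, which makes each batch of new kernel vectors cost about $d^{3/2}$ queries instead of $d$.

Several tools come from elsewhere. Testing membership in a kernel with random probes is from [6]. Cutting a run into blocks and taking a union bound over memory states goes back to [16]. Quadratics with widely separated scales are studied in [15], and Gaussian conditioning is a standard tool for matrix-vector lower bounds [14]. Counting the scales at which the volume of a ball doubles is familiar from metric embeddings [17].

### 1.2 Outline of paper

Section 2 gives the model and the main ideas. Section 3 defines the optimization procedure, checks its validity, reduces it to a game with matrix-vector queries, and proves a lower bound for that game. Two concentration bounds are in the appendix.

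## 2 Formal setup and overview of techniques

We use the model of [1].

**Definition 2.** An *$M$-bit deterministic algorithm* has a state in $\{0,1\}^M$, initially zero. At each step it queries a point $x$ of the unit ball determined by its state, and receives $F(x)$ and a subgradient of $F$ at $x$. Its next state is a measurable function of its current state and this response. It may stop at any step, and its output is its last query.

Queries and responses are exact real vectors, and computation between queries is unrestricted. The algorithm must succeed for every valid choice of subgradients. Rules that depend on time are covered by storing a counter.

We write $P_U$ for the orthogonal projection onto a subspace $U$. The next notion measures how much of the kernel of a matrix has been found.

**Definition 3.** Vectors $w_1,\dots,w_k$ form a *$\vartheta$-witness of length $k$* for a matrix $G$ if
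$$\|Gw_i\|<\vartheta\cdot\operatorname{dist}\big(w_i,\operatorname{Span}(w_1,\dots,w_{i-1})\big)\qquad\text{for all } i\le k.$$

Every subsequence of a witness is a witness.

### 2.1 Overview of proof techniques and innovations

Let $k\approx M/d$. Our functions have the form
$$\text{large}\cdot\big(\|Ax\|^2+\text{noise}\big)+\text{medium}\cdot\|Bx\|^2+\text{chain},$$
where $A$ and $B$ are independent random symmetric matrices with large kernels.

**An adaptive chain.** The chain is a Nemirovski-type function with $N$ vectors, built during the run. A new vector appears only when the algorithm queries a new direction close to $\ker B$. Each vector is almost orthogonal to the last $2r$ such directions, so the chain leaks $\tilde O(rN)$ bits. Our wall function allows $N^4\approx r^3d^2$. Taking $rN\approx M$ gives $N\approx M^{3/7}d^{2/7}$.

**Gates.** We cannot take a maximum of the chain and $\|Bx\|^2$, because the jump of the gradient where the two meet would reveal $B^2x$. Instead, each new part of the chain is switched on by a smooth function of one random linear form in $Bx$. The whole chain then depends on $B$ through fewer than $N$ matrix-vector products.

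**Hiding a quadratic form.** The noise is drawn independently on cubes of many sizes in the coordinates $(x/\kappa,Ax)$, where $\kappa$ is huge. It is too weak to break convexity, but it hides the difference between the responses at $x$ and $x'$ unless $x-x'$ is close to $\ker A$. Call such a pair a collision. We show that a run can be simulated from the products of $B^2$ with its collision directions.

**A Kernel Witness Game.** We choose the law of $A$ and $B$ so that $\tilde\Omega(d)$ products are needed to find a witness of length $k$, even with probability $2^{-O(M)}$. Hence two blocks of about $d$ queries contain fewer than $k$ independent collisions, and $b$ blocks contain at most $b^2k$. To find $k$ new directions in $\ker B$, the algorithm needs about $d$ collisions, and so $\sqrt{d/k}$ blocks. The total number of queries is about
$$\frac Nk\cdot\sqrt{\frac dk}\cdot d.$$
Adaptivity is what takes this past $d^2$: with $r=1$ we would only have $N\approx\sqrt d$.

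## 3 Memory-constrained convex optimization

Throughout, $d$ is large, "with high probability" means with probability $1-o(1)$, and $\mathrm{poly}$ denotes a quantity bounded by an absolute power of $d$. Set
$$L=\lceil\log_2 d\rceil,\quad n=\Big\lfloor\frac d{16L}\Big\rfloor,\quad m=\Big\lfloor\frac n{32}\Big\rfloor,\quad \Lambda=d^{40L},$$
$$\beta=d^{-10},\quad \rho=d^{-3},\quad\theta=10\sqrt{\ln d/d}.$$
Note that $\mathrm{poly}\le\Lambda^{o(1)}$. Unless stated otherwise, a witness is a $\Lambda^{-1}$-witness.

Fix an $M$-bit algorithm $alg$ with $M<d^2$, and positive integers $k,r,N$ such that
$$M\le kn,\quad k\le r\le \frac d{100},\quad 2k<N,\quad 40rN\le kn,\quad 2\theta^2N^2\le r^{3/2}.\tag{1}$$
These imply $k<N\le m$. Let $X$ consist of the origin and all points that $alg$ can query, so that $|X|\le 2^{d^2}$.

### 3.1 Definition of the difficult class of problems

**The matrices.** Let $R_1,Z_1,\dots,R_L,Z_L\in\mathbb R^{n\times d}$ have independent standard Gaussian entries, and let $\zeta=d^{-30}$. We denote by $\mathcal D$ the law of
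$$G=\sum_{j=1}^L\zeta^j\,(R_j^\top Z_j+Z_j^\top R_j).$$
Let $J$ be the matrix obtained by stacking the $2L$ factors. We call $G$ *regular* if all $2Ln$ singular values of $J$ lie in $[1,2\sqrt d]$. We have $G=J^\top\Sigma J$ for a matrix $\Sigma$ with singular values in $[\zeta^L,\zeta]$. So a regular $G$ satisfies
$$\|G\|\le 1/2\qquad\text{and}\qquad\|Gw\|\ge\zeta^L\|R_Lw\|\quad\text{for all }w.\tag{2}$$
We sample $A,B\sim\mathcal D$ independently.

**The chain.** Let $D=\lfloor d/4\rfloor$, and write $y\in\mathbb R^D$ for the first $D$ coordinates of $x$. Given orthonormal vectors $v_1,\dots,v_i\in\mathbb R^D$ with $i\le N$, let $\sigma_j=v_1+\dots+v_j$. With $\gamma_1=\theta/r$ and $\gamma_2=\theta/\sqrt r$, define
$$W_i(y)=\max\Big\{\langle h,y\rangle-\frac\rho2\|h\|^2\ :\ \|h\|\le1,\ \ \langle h,\sigma_j\rangle\le\gamma_2j\ \text{ for all } j\le i\Big\},$$
$$\Phi_i(y)=\max_{j\le i}\Big\{-\langle v_j,y\rangle+\gamma_1(N-j)\big(W_i(y)+\rho\big)\Big\}.$$
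The wall function $W_i$ is convex, nonnegative and 1-Lipschitz. Its gradient is the unique maximizer $h$. By (1), $\gamma_1N\le1$. Hence $\Phi_i$ is convex, 2-Lipschitz, and bounded by 3 in absolute value on the unit ball. We let $\partial\Phi_i(y)$ be the gradient of the first term attaining the maximum.

**The gates.** Fix a $C^2$ function $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. Sample independent uniform unit vectors $u_2,\dots,u_N\in\mathbb R^d$, and put
$$\Psi_i(x)=\Phi_1(y)+\sum_{j=2}^i\big(\Phi_j(y)-\Phi_{j-1}(y)\big)\prod_{l=2}^j\psi\big(\Lambda^3\langle u_l,Bx\rangle\big),$$
$$f_i(x)=\Lambda^{-1}\|x\|^2+\Lambda^{10}\|Bx\|^2+\Psi_i(x).$$
We define $\partial f_i$ from the $\partial\Phi_j$ by the product rule.

**The noise.** Let $\bar x=\Lambda^{-17}x$ and $\xi(x)=(\bar x,Ax)\in\mathbb R^d\times\mathbb R^d$. We write $\xi^{(1)}$ for the first component of a point $\xi$ of this space. If $\|A\|\le1/2$, then
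$$\|\bar x-\bar x'\|\le\|\xi(x)-\xi(x')\|\le\|x-x'\|=\Lambda^{17}\|\bar x-\bar x'\|.$$

Let $S=d^6$. A *scale* is an integer $s$ such that $\|\bar x-\bar x'\|\le2^{-s}\le2^S\|\bar x-\bar x'\|$ for some distinct $x,x'\in X$. There are $2^{O(d^2)}$ scales. If each of them contributed curvature at a given point, convexity would be lost. We avoid this as follows.

Call $x\in X$ *passive* at scale $s$ if, among the points $x'\in X$ with $\|\bar x'-\bar x\|\le2^{S-s}$, more than half satisfy $\|\bar x'-\bar x\|\le2^{-s-2S}$. Otherwise $x$ is *active* at scale $s$.

**Lemma 4.** *Each point is active at no more than $3Sd^2$ scales. If $x,x'$ are passive at scale $s$ and $\|\bar x-\bar x'\|\le d\,2^{-s}$, then $\|\bar x-\bar x'\|\le2^{1-s-2S}$.*

*Proof.* Consider the scales in one residue class modulo $3S$. Each active one halves the number of points in a shrinking ball around $\bar x$, which can happen at most $\log_2|X|\le d^2$ times. For the second claim, each of the two large balls contains both small balls. If the small balls were disjoint, the less populated one would not hold a majority. ∎

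For each scale $s$ and each $j\in[S]$, tile $\mathbb R^d$ by a uniformly translated grid of cubes of side $2^{-s}$, called the *first grid*. Each cube $Q$ of this grid is a *chart* of scale $s$. It receives its own uniformly translated *second grid* of $\mathbb R^d$, with the same side. All translations are independent.

This tiles $Q\times\mathbb R^d$ by cubes, which we subdivide dyadically $S$ times. The cubes of all $S+1$ sizes are the *cells* of $Q$. A coordinate of a point is *marginal* if, for some cell of side $\ell$ containing the point, it lies within $\ell/\Lambda$ of an end of that cell. We *discard* a chart $Q$ if some $x\in X$ is passive at its scale, has $\bar x\in Q$, and has a marginal coordinate in $\bar x$. This rule involves neither $A$ nor the second grids.

Each cell $C$ of side $\ell$ carries the affine function
$$\alpha_C(\xi)=\Lambda^{-3}\big(\ell^2g_{C,0}+\ell\,\langle g_C,\xi^{(1)}-c_C\rangle\big).$$
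Here $c_C$ is the first component of the center of $C$, and the coefficients $g_{C,0}\in\mathbb R$ and $g_C\in\mathbb R^d$ are independent standard Gaussians.

The cell also carries a cutoff $\chi_C$, a product of $2d$ one-dimensional $C^2$ functions with values in $[0,1]$. Each factor vanishes outside the cell, equals 1 at distance at least $\ell/\Lambda$ inside it, and has first and second derivatives $O(\Lambda/\ell)$ and $O(\Lambda^2/\ell^2)$.

For $x\in X$ we define an affine function $\tilde\nu_x$ on $\mathbb R^{2d}$. It is a sum over the cells $C\ni\xi(x)$ of all charts that are not discarded. The contribution of $C$ is:

- $\alpha_C$, if $x$ is passive at the scale of the chart;
- the first-order Taylor expansion of $\chi_C\alpha_C$ at $\xi(x)$, if $x$ is active at that scale.

Finally, let
$$\nu_x=\tilde\nu_x-\tilde\nu_0,\qquad t_x(\xi)=2\langle\xi(x),\xi\rangle-\|\xi(x)\|^2+\nu_x(\xi).$$
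Thus $t_x$ is a noisy tangent of $\|\xi\|^2$ at $\xi(x)$, and $t_0=0$. It depends on $A$ only through $Ax$.

**The procedure.** For $x\in X$, define the response
$$\mathcal O_i(x)=\Big(\Lambda^{33}\,t_x(\xi(x))+f_i(x),\ \ \Lambda^{33}\,\nabla(t_x\circ\xi)+\partial f_i(x)\Big).$$
A query $x$ is *informative* if $\|Bx\|\le\Lambda^{-2}$.

> **Procedure 1: the optimization procedure for $alg$.**
>
> 1. Sample $A$, $B$, the vectors $u_j$, the grids and the coefficients independently. Sample a uniform unit vector $v_1\in\mathbb R^D$. Set $i=1$, and $e_j=0$ for $j\le1$.
> 2. Repeat the following while $i<N$, $alg$ has not stopped, and fewer than $d^3$ queries have been made.
>    - Obtain the next query $x$, with first $D$ coordinates $y$.
>    - Call $x$ *exploratory* if it is informative and $\operatorname{dist}(y,\operatorname{Span}(e_{i-k+1},\dots,e_i))>\beta$.
>    - If $x$ is exploratory, increase $i$ by one and set $e_i=y$. Let $E_i$ be the projection of $\operatorname{Span}(e_{i-2r+1},\dots,e_i)$ onto $\{v_1,\dots,v_{i-1}\}^\perp$. Sample $v_i$ uniformly from the unit sphere of $\{v_1,\dots,v_{i-1}\}^\perp$, conditioned on $\|P_{E_i}v_i\|\le\beta$.
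>    - Return $\Lambda^{-34}\mathcal O_i(x)$.
> 3. Let $I$ be the final value of $i$. If $I<N$, complete $v_1,\dots,v_I$ uniformly at random to an orthonormal sequence $v_1,\dots,v_N$.

The *stage* of a query is the value of $i$ when it is answered.

### 3.2 Properties and validity of the optimization procedure

We first show that extending the chain does not contradict earlier responses.

**Lemma 5.** *With high probability, every query $x$ of stage $i$ satisfies $\mathcal O_i(x)=\mathcal O_I(x)$ and $f_i(x)\ge-2\beta$.*

*Proof.* Suppose first that $x$ is not informative and $i<N$. The vector $u_{i+1}$ has not been used yet, so $|\langle u_{i+1},Bx\rangle|>2\Lambda^{-3}$ except with probability $O(\sqrt d/\Lambda)$. All terms of $\Psi_I$ with index $j>i$ then vanish near $x$. A union bound covers all such queries.

Now let $x$ be informative. Then $y$ is within $\beta$ of $\operatorname{Span}(e_{i-k+1},\dots,e_i)$. Since $k\le r$, the sampling rule gives
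$$|\langle v_j,y\rangle|\le2\beta\qquad\text{for } i\le j\le\min(i+r,I).\tag{3}$$
Let $z$ be the component of $y$ orthogonal to $v_1,\dots,v_i$, so that $\langle v_j,y\rangle=\langle v_j,z\rangle$ for $j>i$. Apply Lemma 15 successively to $v_{i+1},v_{i+2},\dots$. By the Chernoff bound, for each $j>i$, each of the inequalities
$$|\langle v_j,z\rangle|\le\theta\|z\|,\qquad|\langle\sigma_j-\sigma_i,z\rangle|\le\theta\sqrt{j-i}\,\|z\|\tag{4}$$
fails with probability at most $2e^{-\theta^2d/20}=2d^{-5}$. So (4) holds with high probability for all queries and all $j$.

Let $h=\nabla W_i(y)$. The component of $h$ orthogonal to $v_1,\dots,v_i$ maximizes $\langle h',z\rangle-\frac\rho2\|h'\|^2$ over a ball centered at zero. It therefore equals $cz$, with $0\le c\le1/\rho$ and $c\|z\|\le1$. For $i<j\le I$,
$$\langle h,\sigma_j\rangle\le\gamma_2i+c\,\langle z,\sigma_j-\sigma_i\rangle.$$
If $j-i\le r$, the last term is at most $2\beta(j-i)/\rho$ by (3). If $j-i>r$, it is at most $\theta\sqrt{j-i}$ by (4). In both cases it is at most $\gamma_2(j-i)$. So $h$ satisfies all later constraints, and $W_i,\dots,W_I$ have the same value $W$ and the same gradient at $y$. Also $W\ge\|z\|-\rho/2$, since $z/\|z\|$ is feasible for $W_i$ when $z\ne0$.

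In the maximum defining $\Phi$, the term of index $i$ minus the term of index $j>i$ equals
$$\langle v_j-v_i,y\rangle+\gamma_1(j-i)(W+\rho).$$
If $j-i\le r$, this is at least $\gamma_1\rho-4\beta>0$. If $j-i>r$, it is at least $-2\beta-\theta\|z\|+\theta(\|z\|+\rho/2)>0$. Hence $\Phi_j(y)=\Phi_i(y)$ and $\partial\Phi_j(y)=\partial\Phi_i(y)$ for $i\le j\le I$. This gives $\mathcal O_i(x)=\mathcal O_I(x)$.

For the last claim, note that $\Psi_i(x)$ is a convex combination of $\Phi_1(y),\dots,\Phi_i(y)$. If $\|Bx\|>\Lambda^{-3}$, then $f_i(x)\ge\Lambda^4-3>0$. Otherwise $x$ is informative and all gates equal 1, so $f_i(x)\ge\Phi_i(y)\ge-2\beta$ by (3). ∎

Next we show that, at the points actually queried, the noise behaves like a function with small curvature.

**Lemma 6.** *Fix $A$ with $\|A\|\le1/2$. Let $Y$ consist of the origin and at most $d^3$ points of $X$, each chosen using only independent randomness and the functions $\nu_x$ of the earlier points. With high probability, all $x,x'\in Y$ satisfy*
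$$|(\nu_x-\nu_{x'})(\xi(x'))|\le\tfrac12\|\xi(x)-\xi(x')\|^2,\qquad\|\nabla\nu_x-\nabla\nu_{x'}\|\le\|\xi(x)-\xi(x')\|.\tag{5}$$

*Proof.* We ignore discarded charts and treat the origin as the first query. Only $2^{O(d^2)}$ cells meet $\xi(X)$, so with high probability all their coefficients are at most $d^2$ in absolute value.

*Passive points stay together.* In each chart $Q$ that contains a point passive at its scale $s$, fix one such point $p_Q$. By Lemma 4, any other passive point $x$ of the chart satisfies
$$\|\xi(x)-\xi(p_Q)\|\le\Lambda^{17}2^{1-s-2S}.$$
This is far smaller than the thinnest margin, $2^{-s-S}/\Lambda$. The subdivisions of the first grid do not separate the two points, because $Q$ is not discarded. Those of the second grid separate them with probability at most $\sqrt d\,\Lambda^{17}2^{1-S}$. By a union bound over $2^{O(d^2)}$ cases, with high probability every passive point lies in the same cells as its $p_Q$.

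*Passive points avoid the margins where it matters.* Call a chart *opened* once it contains a query that is active at its scale. By Lemma 4, at most $\mathrm{poly}$ charts are opened.

Consider a modified process in which every passive point receives the functions $\alpha_C$ of the cells containing $\xi(p_Q)$. It agrees with the true process on the event above. Index the coefficients of $Q$ by the positions of the cells relative to those containing $\xi(p_Q)$. This does not change their law. The second grid of $Q$ then has no effect on the modified process until $Q$ is opened, so it is still uniform at that moment.

The probability that some coordinate of $Ap_Q$ lies within $2\ell/\Lambda$ of an end of a cell of side $\ell$ is thus at most $4d(S+1)/\Lambda$. So with high probability, no passive point of an opened chart has a marginal coordinate.

*Summing the contributions.* For an opened chart, let $\phi_Q=\sum_C\chi_C\alpha_C$, summed over its cells that meet $\xi(X)$. For any other chart containing a query, sum only over the cells containing $\xi(p_Q)$, and omit the cutoffs in the second component. In both cases, the contribution of $Q$ to $\tilde\nu_x$ is the Taylor expansion of $\phi_Q$ at $\xi(x)$, for every $x\in Y$.

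For fixed $(s,j)$, the charts are disjoint, and the sum of the $\phi_Q$ has Hessian of norm at most $\mathrm{poly}/\Lambda$. Fix $x,x'\in Y$, and let $a=\|\xi(x)-\xi(x')\|$. There are three kinds of pairs $(s,j)$.

- One of the points is active at scale $s$. There are $\mathrm{poly}$ such pairs. By Taylor's theorem, they add at most $\mathrm{poly}\cdot a^2/\Lambda$ and $\mathrm{poly}\cdot a/\Lambda$ to the left sides of (5).
- Both points are passive and lie in the same chart. Their contributions are equal.
- Both are passive and lie in different charts. Unless both charts are discarded, $a\ge2^{-s}/\Lambda$. The pair adds at most $\mathrm{poly}\cdot\Lambda^{-3}(4^{-s}+2^{-s}a)$ and $\mathrm{poly}\cdot\Lambda^{-3}2^{-s}$. Summing these geometric series gives the same bounds as in the first case.

Since $\mathrm{poly}/\Lambda=o(1)$, this proves (5). ∎

**Proposition 7.** *With high probability, the responses $\mathcal O_i(x)$ used by Procedure 1 are values and subgradients of a single convex $\Lambda^{34}$-Lipschitz function $F$. On the unit ball, this function satisfies*
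$$f_I(x)\le F(x)\le f_I(x)+5\Lambda^{33}\|\xi(x)\|^2.\tag{6}$$

*Proof.* By Lemma 14, $A$ and $B$ are regular with high probability. Assume this and the conclusions of Lemmas 5 and 6, where $Y$ consists of the origin and the queries.

We first check that $f_I$ is convex on the unit ball, with subgradient $\partial f_I$. Write $\Psi_I(x)=\sum_j\lambda_j(Bx)\Phi_j(y)$, where $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. From the definition of the gates,
$$\sum_j\sup\|\nabla\lambda_j\|\le\Lambda^4,\qquad\sum_j\sup\|\nabla^2\lambda_j\|\le\Lambda^7.$$
Let $x$ and $x'=x+w$ be in the ball, and use primes for values at $x'$. The first-order remainder of $\lambda_j\Phi_j$ is
$$\lambda_j\big(\Phi_j'-\Phi_j-\langle\partial\Phi_j,y'-y\rangle\big)+(\lambda_j'-\lambda_j)(\Phi_j'-\Phi_j)+\Phi_j\big(\lambda_j'-\lambda_j-\langle\nabla\lambda_j,Bw\rangle\big).$$
The first term is nonnegative. So the sum over $j$ is at least $-2\Lambda^4\|Bw\|\|w\|-2\Lambda^7\|Bw\|^2$. The quadratic terms of $f_I$ add $\Lambda^{-1}\|w\|^2+\Lambda^{10}\|Bw\|^2$, which makes the total nonnegative. Also $\|\partial f_I\|\le\Lambda^{11}$.

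Next let $\Theta=\max_{x\in Y}t_x$. By (5), for $x,x'\in Y$,
$$t_{x'}(\xi(x'))-t_x(\xi(x'))\ge\tfrac12\|\xi(x)-\xi(x')\|^2.$$
So $t_{x'}$ supports $\Theta$ at $\xi(x')$. Taking $x'=0$ here and in (5) gives $t_x(0)\le-\frac12\|\xi(x)\|^2$ and $\|\nabla t_x\|\le3\|\xi(x)\|$. Hence $\Theta$ is 3-Lipschitz and $0\le\Theta(\xi)\le5\|\xi\|^2$.

The function $F=\Lambda^{33}\,\Theta\circ\xi+f_I$ has the required properties on the ball. Its extension $\inf_{\|x'\|\le1}\{F(x')+\Lambda^{34}\|x-x'\|\}$ has them on $\mathbb R^d$. ∎

### 3.3 Reduction from convex optimization to the optimization procedure

**Proposition 8.** *Suppose that $alg$ minimizes every 1-Lipschitz convex function to accuracy $\Lambda^{-35}$ in fewer than $d^3$ queries. Then $I=N$ with high probability.*

*Proof.* Stack the Gaussian factors of $A$ and $B$ into a matrix $[J',J'']$, where $J'$ has $D$ columns. It has at most $d/4$ rows. By Lemma 14, with high probability $\|J'\|\le1.1\sqrt d$ and the least singular value of $J''$ is at least $\sqrt d/3$. Every $y\in\mathbb R^D$ then extends to some $x\in\ker A\cap\ker B$ with $\|x\|\le4\|y\|$.

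Let $x^\star$ be such an extension of $y^\star=\sigma_I/(4\sqrt N)$. It lies in the unit ball. For $j\le I$ we have $\langle v_j,y^\star\rangle=1/(4\sqrt N)$, and $W_I(y^\star)\le\gamma_2N/(4\sqrt N)$. By (1), $\gamma_1\gamma_2N^2\le1/2$. Therefore
$$\Psi_I(x^\star)=\Phi_I(y^\star)\le\frac{-1+\gamma_1\gamma_2N^2}{4\sqrt N}+\rho\le-\frac1{8\sqrt N}+\rho.$$
By (6), $F(x^\star)\le\Psi_I(x^\star)+6/\Lambda\le-1/(10\sqrt N)$.

On the other hand, Lemma 5 and (6) give $F(x)\ge-2\beta$ at every query. So no query of the procedure is $\Lambda^{-35}$-optimal for the 1-Lipschitz function $\Lambda^{-34}F$. If $I<N$, then on this function $alg$ either stops with a wrong answer or makes $d^3$ queries. Both are excluded. ∎

### 3.4 Reduction of the optimization procedure to a Kernel Witness Game

> **Game 2: the Kernel Witness Game.**
>
> 1. The oracle samples $G\sim\mathcal D$.
> 2. The player, who may be randomized, adaptively submits at most $4m$ vectors and receives their products with $G$.
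> 3. The player outputs $k$ vectors, and wins if $G$ is regular and the vectors form a witness for $G$.

The reduction uses two lemmas. The first says that a signal is hidden by Gaussian noise if a small change of the noise can imitate it.

**Lemma 9.** *Let $H$ be a fixed symmetric matrix and $g$ a standard Gaussian vector. An oracle answers $x$ with $\mathcal L_xg+\mathcal Q_xH$, where $\mathcal L_x$ and $\mathcal Q_x$ are known linear maps. Suppose that the queries $x_1,\dots,x_t$ determine a subspace $U_t$, and put $\Delta_t=P_{U_t^\perp}HP_{U_t^\perp}$. Suppose also that there is always a vector $\delta_t$ with*
$$\|\delta_t\|\le d^{-3}\qquad\text{and}\qquad\mathcal L_{x_i}\delta_t=\mathcal Q_{x_i}\Delta_t\quad\text{for all }i\le t.$$
*Then there is a simulator that answers $x_t$ using $H$ only through its restriction to $U_t$, with the following guarantee. For any player making at most $d^2$ queries and any event $\mathcal E$ on the transcript,*
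$$\mathbb P_{\rm true}(\mathcal E)\le e\,\mathbb P_{\rm sim}(\mathcal E)+e^{-d^3}.$$

*Proof.* By symmetry, $H-\Delta_t$ is determined by $HP_{U_t}$. The simulator samples the next answer from its conditional law given the earlier answers, computed as if the matrix were $H-\Delta_t$.

Suppose inductively that the earlier answers are possible under $H$. Let $g_t$ be the value of $g$ of least norm that produces them, and let $\Pi_t$ be the projection onto $\bigcap_{i<t}\ker\mathcal L_{x_i}$. The true answer is distributed as
$$\mathcal L_{x_t}(g_t+\Pi_t\omega_t)+\mathcal Q_{x_t}H,$$
where $\omega_t$ is a fresh standard Gaussian vector. Under $H-\Delta_t$, the value of least norm is $g_t+\delta_t-\Pi_t\delta_t$. The simulated answer is therefore given by the same formula with $\omega_t-\delta_t$ in place of $\omega_t$. In particular, it is possible under $H$.

The two transcripts are thus the same function of two Gaussian sequences whose means differ by the predictable shifts $\delta_t$. The log-likelihood ratio is $\sum_t(\langle\delta_t,\omega_t\rangle+\frac12\|\delta_t\|^2)$, and $\sum_t\|\delta_t\|^2\le d^{-4}$. By the Chernoff bound, it exceeds 1 with true probability at most $e^{-d^4/8}$. ∎

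The second lemma checks this hypothesis for our noise. Recall that $\nu_x$ is linear in the coefficients.

**Lemma 10.** *Fix $A$ with $\|A\|\le1/2$. With high probability over the grids, the following holds. Let $0\in Y\subseteq X$ with $|Y|\le d^2$, and let $U$ be a subspace such that*
$$\operatorname{dist}(x-x',U)\le\Lambda\|A(x-x')\|\qquad\text{for all }x,x'\in Y.\tag{7}$$
*Let $\Delta$ be a symmetric matrix that vanishes on $U$, with $\|\Delta\|\le\Lambda^{-23}$. Then there is a vector of coefficients of norm at most $d^{-3}$ for which, at every $x\in Y$, the function $\nu_x\circ\xi$ is the tangent of $w\mapsto w^\top\Delta w$ at $x$.*

*Proof.* All distances in this proof are measured after applying $\xi$.

*Good charts exist.* Let $Y'\subseteq X$ with $2\le|Y'|\le d^2$. Choose $s$ with $\Lambda\operatorname{diam}Y'\le2^{-s}<2\Lambda\operatorname{diam}Y'$. This $s$ is a scale. Call a chart of scale $s$ *good* for $Y'$ if it is not discarded, it contains $Y'$, and no point of $Y'$ has a marginal coordinate in it. In that case $Y'$ lies in a single cell of side $2^{-s}$, which we call its top cell.

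Fix $j\in[S]$. Some point of $Y'$ has a marginal coordinate with probability at most $\mathrm{poly}/\Lambda$. If none does, then $Y'$ lies in one chart. By Lemma 4, the passive points that could cause this chart to be discarded all have first components within $2^{1-s-2S}$ of one fixed point. So the chart is discarded with probability at most $\mathrm{poly}/\Lambda$.

The $S$ trials are independent, so they all fail with probability at most $2^{-S}$. There are at most $2^{d^4}$ sets $Y'$. With high probability, each of them has a good chart.

*A tree of cells.* Call $Y'\subseteq Y$ a *cluster* if its distance to $Y\setminus Y'$ exceeds $\Lambda^2\operatorname{diam}Y'$. The set $Y$ itself is a cluster. Given a cluster $Y'$ with at least two points, choose a good chart for it. Its top cell contains no other point of $Y$.

There are at most $d^4$ distances within $Y'$, and $S=d^6$. So some cell side $\ell\le\operatorname{diam}Y'$ of this chart has no such distance in $[\ell/\Lambda^3,\ell\Lambda]$. Two points in one cell of side $\ell$ are within $\ell\sqrt{2d}$, hence within $\ell/\Lambda^3$. Two points in different cells are at least $\ell/\Lambda$ apart, hence more than $\ell\Lambda$ apart. These cells therefore split $Y'$ into at least two clusters.

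Record the cells that meet $Y'$, from the top cell down to side $\ell$, and repeat on the new clusters until only singletons remain. This records $\mathrm{poly}$ cells in all.

Choose a representative point of $Y$ in each recorded cell. For the first top cell, choose the origin. For each later top cell, reuse the representative of the cell that cut out its cluster.

*The coefficients.* For $x\in Y$, let
$$\tau_x(\xi)=x^\top\Delta x+2\langle\Delta x,\Lambda^{17}\xi^{(1)}-x\rangle.$$
Then $\tau_x\circ\xi$ is the required tangent, and $\tau_0=0$. If $x,x'\in Y$ are at distance $a$, then (7) gives
$$\|\nabla\tau_x-\nabla\tau_{x'}\|\le2\Lambda^{-5}a,\qquad|(\tau_x-\tau_{x'})(\xi(x))|=|(x-x')^\top\Delta(x-x')|\le\Lambda^{-21}a^2.$$
Consider a recorded cell $C$ of side $\ell$ that is not a top cell. Let $x$ be its representative and $x'$ that of its parent. Choose the coefficients of $C$ so that $\alpha_C=\tau_x-\tau_{x'}$. Since $a\le2\ell\sqrt{2d}$, they have norm at most $\mathrm{poly}/\Lambda^2$. Set all other coefficients to zero. The total norm is at most $\mathrm{poly}/\Lambda^2\le d^{-3}$.

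At each point of $Y$ in a recorded cell, the cutoff equals 1 and has zero gradient. So the cell contributes $\alpha_C$, whether the point is active or passive. The contributions telescope to $\tilde\nu_x=\tau_x$, and hence $\nu_x=\tau_x$. ∎

We can now give the reduction. Let $b=\lfloor\sqrt{m/k}\rfloor$.

**Proposition 11.** *Suppose that no player wins Game 2 with probability more than $d^{-kn}$. If $alg$ minimizes every 1-Lipschitz convex function to accuracy $\Lambda^{-35}$, then it makes at least $\lfloor(N-1)/k\rfloor\,bm$ queries in the worst case.*

*Proof.* We may assume that $alg$ always makes fewer than $d^3$ queries.

*Removing adaptivity.* Let $\mathbb P$ be the law of all objects sampled by Procedure 1. Let $\mathbb P_0$ be the law under which $(v_1,\dots,v_N)$ is instead a uniform orthonormal sequence, independent of the other objects. The subspace $E_i$ is determined by those objects and $v_1,\dots,v_{i-1}$, and has dimension at most $2r$. By Lemma 15, each conditioning multiplies the density by at most $\beta^{-2r}$. Thus, for every event $\mathcal E$,
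$$\mathbb P(\mathcal E)\le d^{20rN}\,\mathbb P_0(\mathcal E)\le d^{kn/2}\,\mathbb P_0(\mathcal E).\tag{8}$$

For a memory state $\mu$, the *run from $\mu$* is the sequence of queries that $alg$ makes when it starts in state $\mu$ and is answered by $\Lambda^{-34}\mathcal O_N$. If it stops, we repeat its last query. The *differences* of a set of queries are the vectors $x-x'$, where each of $x,x'$ is one of the queries or the origin. Define two events.

- $\mathcal E_A$: there are two states such that the first $m$ queries of their runs, taken together, have differences containing a witness of length $k$ for $A$.
- $\mathcal E_B$: there is a state such that the first $bm$ queries of its run contain a witness of length $k$ for $B$, while their differences contain no witness of length greater than $m$ for $A$.

Let $\mathcal R$ be the event that $A$ and $B$ are regular and the grids satisfy Lemma 10. It holds with high probability.

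*The event $\mathcal E_A$.* Fix two states. A player of Game 2 with $G=A$ samples everything else according to $\mathbb P_0$. It computes $\mathcal O_N(x)$ with two products: one for $Ax$, and one to multiply the second component of $\nabla t_x$ by $A$. So $4m$ products produce both runs. The player then knows $Ax$ for every query, and can output a witness among the differences if one exists. A union bound over the states gives
$$\mathbb P_0(\mathcal E_A\cap\mathcal R)\le2^{2M}d^{-kn}.$$

*The event $\mathcal E_B$.* Fix a state and a sequence of $k$ positions in $[bm]$. A player of Game 2 with $G=B$ samples $A$, the grids, and the vectors $u_j$ and $v_j$. It asks for $Bu_2,\dots,Bu_N$, which determine $\Psi_N$ because $B$ is symmetric. The only remaining unknown part of $\mathcal O_N(x)$ is $\Lambda^{33}$ times the value and gradient at $x$ of
$$w\mapsto\nu_x(\xi(w))+w^\top Hw,\qquad H=\Lambda^{-23}B^2.$$
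This is an oracle of the form in Lemma 9, where $g$ lists the coefficients of the cells meeting $\xi(X)$.

The player maintains a subspace $U$, initially zero. Before answering a query, it repeats the following step as long as possible. If a difference $w$ of the queries so far, including the current one, satisfies $\|Aw\|<\Lambda^{-1}\operatorname{dist}(w,U)$, it adds $w$ to $U$ and obtains $Hw$ with two products. The added vectors form a witness for $A$, and (7) holds when the loop ends. On $\mathcal R$, Lemma 10 therefore gives the hypothesis of Lemma 9.

The player answers with the simulator, and outputs the queries at the chosen positions. It gives up if $\dim U$ would exceed $m$, which does not happen on a run of the kind described in $\mathcal E_B$. It uses at most $N+2m\le4m$ products. Apply Lemma 9 with all objects other than $g$ fixed, and then average. A union bound over states and positions gives
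$$\mathbb P_0(\mathcal E_B\cap\mathcal R)\le2^Md^{2k}\big(e\,d^{-kn}+e^{-d^3}\big).$$

Since $2^{2M}\le4^{kn}\le d^{kn/4}$, inequality (8) shows that, with high probability under $\mathbb P$, neither event occurs.

*Counting queries.* Take an outcome in which neither event occurs and the conclusions of Lemma 5 and Propositions 7 and 8 hold. The procedure then produces the beginning of a valid run of $alg$, with all responses given by $\mathcal O_N$. It contains $N-1$ exploratory queries.

Any $k$ consecutive exploratory queries form a witness for $B$. Indeed, each has $\|Bx\|\le\Lambda^{-2}<\beta/\Lambda$, and its first $D$ coordinates show that it is at distance more than $\beta$ from the span of the preceding ones.

Suppose that such a group occurs within $bm$ consecutive queries. Cut the first $bm$ queries of the run from the corresponding state into $b$ blocks of length $m$. Since $\mathcal E_B$ fails, their differences contain a witness for $A$ of length greater than $m\ge b^2k$. Each difference comes from one of at most $b^2$ pairs of blocks. So one pair contributes at least $k$ vectors, and these form a witness. Each block begins the run from some state, so $\mathcal E_A$ holds, a contradiction.

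Hence each of $\lfloor(N-1)/k\rfloor$ disjoint groups spans more than $bm$ queries. ∎

### 3.5 Query lower bound for the Kernel Witness Game

We first show that, for a single Gaussian matrix, each approximate kernel vector costs more than two queries on average.

**Lemma 12.** *Let $R\in\mathbb R^{n\times d}$ be standard Gaussian, and let $1\le a\le n/4$. A player adaptively asks for at most $a$ products $Rx$ and at most $a$ products $R^\top u$. Let $V$ be the span of the vectors $x$. The probability that $\|R\|\le d^2$ and that $V$ contains a $d^{-10}$-witness for $R$ of length at least $a/2$ is at most $d^{-an}$.*

*Proof.* By orthonormalizing and adding queries, we may assume that the vectors $x$ form an orthonormal sequence $x_1,\dots,x_a$. Let $\varrho_i$ be the distance from $Rx_i$ to $\operatorname{Span}(Rx_1,\dots,Rx_{i-1})$.

Given the history before the query $x_i$, the component of $Rx_i$ orthogonal to the earlier vectors $u$ is standard Gaussian. So $\varrho_i$ stochastically dominates a chi variable with $q=\lceil n/2\rceil$ degrees of freedom. Hence
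$$\mathbb E\big[\varrho_i^{-n/4}\mid\text{history}\big]\le2^{-n/8}\,\frac{\Gamma(q/2-n/8)}{\Gamma(q/2)}\le1.$$
By Markov's inequality, $\mathbb P(\prod_i\varrho_i\le d^{-4a})\le d^{-an}$.

The product $\prod_i\varrho_i$ is the factor by which $R$ scales volumes in $V$. Suppose that $V$ contains a $d^{-10}$-witness of length $l\ge a/2$. Complete it to a basis of $V$ with orthonormal vectors orthogonal to its span. If $\|R\|\le d^2$, Hadamard's inequality bounds the volume factor by $d^{-10l}d^{2(a-l)}\le d^{-4a}$. ∎

Each level of $G$ hides the later levels, except along approximate kernel vectors of its own factor $R_j$. So each level halves the number of useful queries.

**Proposition 13.** *For $1\le k\le m$, no player wins Game 2 with probability more than $d^{-kn}$.*

*Proof.* Let $G_j=\sum_{i\ge j}\zeta^{i-j}(R_i^\top Z_i+Z_i^\top R_i)$. Let $p_j(a)$ be the supremum of the probability that a player with $a$ products by $G_j$ outputs a $d^{-10}$-witness of length $k$ for $R_L$. Since $\zeta^{-L}/\Lambda\le d^{-10}$, (2) shows that the winning probability is at most $p_1(4m)$. By Lemma 14, all factors have norm at most $d^2$, except with probability $e^{-d^3}$.

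*The last level.* Give the player $Z_L$. A product by $G_L$ then costs one product by $R_L$ and one by $R_L^\top$. We also query the $k$ outputs. Lemma 12 with $a=2k$ gives
$$p_L(k)\le d^{-2kn}+e^{-d^3}.$$

*One more level.* We claim that, for $j<L$ and $k\le a\le4m$,
$$p_j(2a)\le e\,p_{j+1}(a)+d^{-2kn}+2e^{-d^3}.\tag{9}$$
Write $R=R_j$, $Z=Z_j$ and $H=\zeta G_{j+1}$. A query $x$ is answered with $(R^\top Z+Z^\top R)x+Hx$. With $R$ and the later factors fixed, this is an oracle of the form in Lemma 9, with $g=Z$. We may assume that $\|R\|\le d^2$ and $\|H\|\le3\zeta d^4$.

Let $V_t$ be the span of the first $t$ queries. Maintain a subspace $U$, initially zero. As long as some $w\in V_t$ satisfies $\|Rw\|<d^{-10}\operatorname{dist}(w,U)$, add $w$ to $U$. The added vectors form a $d^{-10}$-witness for $R$. Given $Z$ and $H$, the true interaction uses $2a\le n/4$ products by each of $R$ and $R^\top$. By Lemma 12, $\dim U$ exceeds $a$ with probability at most $d^{-2an}$.

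When the loop ends, $\|P_{U^\perp}w\|\le d^{10}\|Rw\|$ on $V_t$. So there is a matrix $K$ with $\|K\|\le d^{10}$ and $KRw=P_{U^\perp}w$ on $V_t$. Put
$$\Delta=P_{U^\perp}HP_{U^\perp},\qquad\delta=K^\top\Delta\big(\mathrm{Id}-\tfrac12KR\big).$$
For $w\in V_t$ we have $\Delta KRw=\Delta w$. Therefore
$$R^\top\delta w=\tfrac12R^\top K^\top\Delta w,\qquad\delta^\top Rw=\Delta w-\tfrac12R^\top K^\top\Delta w.$$
These add up to $\Delta w$. Moreover, $\|\delta\|_F\le\sqrt d\cdot d^{10}\cdot3\zeta d^4\cdot d^{12}\le d^{-3}$. So Lemma 9 applies.

A new player, with access to $G_{j+1}$, samples $R$ and runs the old player against the simulator. It makes one product for each vector added to $U$, and gives up if it needs more than $a$. This proves (9).

*Conclusion.* Let $a_j=\max\{k,\lceil4m/2^{j-1}\rceil\}$. Then $a_1=4m$, $a_L=k$ and $a_j\le2a_{j+1}$. Iterating (9), and using $e^{-d^3}\le d^{-2kn}$, gives $p_1(4m)\le3Le^Ld^{-2kn}\le d^{-kn}$. ∎

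**Proof of Theorem 1.** Choose $C$ so that $\epsilon\le\Lambda^{-35}$, and let $k=\lceil M/n\rceil$. If $k>n/400$, then $M=\tilde\Omega(d^2)$ and the claim follows from the classical $\Omega(d)$ bound [9]. Otherwise, set
$$N=\left\lfloor\min\left\{\frac n{80},\ \frac{(kn)^{3/7}}{8\,\theta^{4/7}}\right\}\right\rfloor,\qquad r=\left\lfloor\frac{kn}{40N}\right\rfloor.$$

We check (1). Both terms of the minimum are at least $5k$, so $N>2k$. The bounds $M\le kn$, $r\ge k$ and $40rN\le kn$ are immediate. Also $r\le\max\{3k,\tilde O(d^{6/7})\}\le d/100$. Finally, $r\ge kn/(80N)$ and $8^7\ge4\cdot80^3$, so
$$4\theta^4N^4\le\frac{4(kn)^3}{8^7N^3}\le\Big(\frac{kn}{80N}\Big)^3\le r^3.$$

By Propositions 11 and 13, the number of queries is at least
$$\Big\lfloor\frac{N-1}k\Big\rfloor\Big\lfloor\sqrt{\frac mk}\Big\rfloor m=\tilde\Omega\Big(\frac{Nd^{3/2}}{k^{3/2}}\Big)=\tilde\Omega\Big(\frac{Nd^3}{M^{3/2}}\Big).$$
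Since $N=\tilde\Omega(\min\{d,M^{3/7}d^{2/7}\})$, this is the stated bound. ∎

## Appendix A. Concentration bounds

**Lemma 14** ([18, Theorem II.13]). *Let $a\le a'$ and $t>0$. With probability at least $1-2e^{-t^2/2}$, all singular values of a standard Gaussian $a\times a'$ matrix lie in $[\sqrt{a'}-\sqrt a-t,\ \sqrt{a'}+\sqrt a+t]$.*

**Lemma 15.** *Let $E\subseteq V$ be subspaces with $\dim V-\dim E\ge d/5$, and let $v$ be uniform on the unit sphere of $V$. The event $\|P_Ev\|\le\beta$ has probability at least $\beta^{\dim E}$. Conditionally on this event, $\mathbb E\,e^{\langle v,z\rangle}\le e^{5\|z\|^2/d}$ for every vector $z$.*

The hypothesis holds in Procedure 1 because $D-N-2r\ge d/5$.

*Proof.* The vector $p=P_Ev$ has density proportional to $(1-\|p\|^2)^{(\dim V-\dim E-2)/2}$ on the unit ball of $E$. This density is radially nonincreasing, which gives the first claim.

For the second, write $v=p+\sqrt{1-\|p\|^2}\,v'$. Here $v'$ is independent of $p$ and uniform on the unit sphere of a space of dimension $q\ge d/5$. Comparing even moments with those of a Gaussian gives $\mathbb E\,e^{\langle v',z\rangle}\le e^{\|z\|^2/(2q)}$. Under the conditioning, $p$ is symmetric and has norm at most $\beta$, so $\mathbb E\,e^{\langle p,z\rangle}\le e^{\beta^2\|z\|^2/2}$. Combining the two bounds proves the claim. ∎
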